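# Optimal Obstacle Avoidance Can Be Uncomputable for Second Degree Nonholonomic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether one can compute the least control effort that brings a driftless polynomial system to a target without collisions. For every factor $\Lambda$, we construct a second degree nonholonomic system and a target in the unit ball such that no algorithm, given a rational initial state, estimates this effort within the factor $\Lambda$. In each higher degree, a single system defeats all factors. Such systems exist both when contact with the boundary is forbidden and when it is allowed. They are products of many chained systems, written in polynomial coordinates. For compact free spaces with smooth algebraic boundary, the dependence on the degree is sharp: the effort is computable to any precision in degree one, and within a factor depending on the problem in degree two. Without smoothness, all factors can fail already in degree one.

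## 1 Introduction

For a driftless system satisfying the Lie algebra rank condition, the existence of a collision-free motion is a topological question. Any two points of a connected open free space are joined by a trajectory, and connectedness of semialgebraic sets is decidable [17]. Constructive solutions are also available. Grushkovskaya and Zuyev [6] proposed explicit oscillating controls that make a second degree system follow the gradient flow of a navigation function, and developed this approach in [7]. Such designs do not compare the effort spent with the least effort possible. It is natural to ask for a general design that is optimal, at least up to a constant factor.

Sampling-based planners for driftless systems approach the optimal cost under assumptions on the clearance of optimal paths [16]. On the negative side, finding exact shortest paths of bounded curvature is NP-hard [15]. The existence of a plan is undecidable under arbitrary semialgebraic constraints, but decidable under an accessibility condition [19]. To our knowledge, it was not known whether the optimal cost of a bracket generating system can always be approximated, even with unlimited computing time.

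We show that it cannot. The obstruction occurs for nilpotent systems of constant growth vector in a round ball, where a collision-free motion always exists. We also locate its onset: for smooth free spaces, it appears exactly at the second degree of nonholonomy, the case treated in [6].

The closest earlier construction is due to Augier, Korda and Rios-Zertuche [2]. They obtained a relaxation gap for a smoothly constrained sub-Riemannian system from an admissible curve that resists approximation under the constraint. The twisted passage used below is a device of the same kind. What is new is that the cost of crossing it depends on the outcome of an arbitrary computation. Our positive result uses the method of neighboring feasible trajectories, developed under Lie bracket conditions in [5, 12]. A related difference between smooth domains in groups of step two and step three is known from [11].

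The remainder of this section states the problem and collects the known facts that we use. Section 2 contains the main result, and Section 3 discusses it for standard models. All proofs are in the Appendix.

### 1.1 Problem statement & Main idea

Consider the system

$$\dot x=\sum_{i=1}^m u_if_i(x),\qquad x\in D\subset\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$

where the $f_i$ are polynomial vector fields with rational coefficients. The *free space* $D$ is a compact semialgebraic set defined over $\mathbb Q$, whose interior is connected and dense in $D$. We call $D$ *smooth* if $D=\{\beta\ge0\}$ for a polynomial $\beta$ with rational coefficients such that $\nabla\beta\ne0$ wherever $\beta=0$. A ball with disjoint spherical obstacles, given by rational data, is smooth.

Fix a rational target $x^*\in\operatorname{int}D$. As in [6], the obstacle avoidance problem asks for a solution of (1) with $x(0)=x^0$ such that

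$$x(t)\in\operatorname{int}D\ \text{ for all }t\ge0,\qquad x(t)\to x^*\ \text{ as }t\to+\infty.\tag{2}$$

The *cost* of a solution is $\int\|u(t)\|\,dt$. Let $V(x^0)$ be the infimum of the cost under (2). Let $\overline V(x^0)$ be the infimum when contact is allowed, that is, with $D$ in place of $\operatorname{int}D$. The cost does not depend on the parametrization, so we may work with trajectories that reach $x^*$ in finite time. Equivalently, $V$ and $\overline V$ are the minimum time functions under the bound $\|u\|\le1$.

*The main objective* is to determine when $V$ and $\overline V$ can be approximated by an algorithm.

*The main idea* is to make the distance to the boundary act as an error tolerance. In our systems, a trajectory close to the boundary must satisfy a prescribed list of polynomial equations with high accuracy. These equations describe a computer, which performs a long computation at small cost by working at a small scale. Every route to the target crosses a twisted part of the boundary, and the result of the computation decides whether this crossing can be cheap.

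### 1.2 Preliminaries

**Notations and definitions.** All norms are Euclidean, and $L_f\beta$ is the derivative of $\beta$ along $f$. The *degree of nonholonomy* of (1) is the least $d$ such that the $f_i$ and their Lie brackets of length at most $d+1$ span $\mathbb R^n$ at every point of $D$.

**Definition 1.** Let $\Lambda\ge1$. A function $W\in\{V,\overline V\}$ is *$\Lambda$-approximable* if some algorithm, given any rational $x^0\in\operatorname{int}D$, returns a rational number between $W(x^0)$ and $\Lambda W(x^0)$.

The algorithm may be tailored to the system, the free space and the target. Its running time is not restricted.

We use three known results.

**(F1)** *Ball-box estimate* [8, 14]. If the degree is at most $d$, there are $c_0,r_0>0$ such that, for $x\in D$, $0<r\le r_0$ and $\|y-x\|\le c_0r^{d+1}$, some trajectory of cost at most $r$ joins $x$ to $y$. This trajectory need not stay in $D$. It follows that $V$ is bounded on compact subsets of $\operatorname{int}D$.

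**(F2)** *Tarski's theorem* [3]. First-order statements about real semialgebraic sets defined over $\mathbb Q$ are decidable.

**(F3)** Fix a recursively enumerable, undecidable set $\mathcal K$ of positive integers. By the Davis–Putnam–Robinson–Matiyasevich theorem [9], there is an integer polynomial $Q$ such that

$$k\in\mathcal K\iff Q(k,n_2,\dots,n_J)=0\ \text{ for some }n_2,\dots,n_J\in\mathbb Z.$$

There is also a counter machine which, started with $k$ in its first counter and zero in the others, halts exactly when $k\in\mathcal K$ [10, 18].

## 2 Main result

Our systems are built from the chained system in power form,

$$\dot a=u_1,\qquad \dot b=u_2,\qquad \dot\zeta_j=a^ju_2,\quad j=1,\dots,d.\tag{3}$$

It has degree $d$ at every point. We call (3) a *unit*, and a product of finitely many independently controlled units a *fleet*. Each unit will carry one named variable, of one of two kinds.

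- A *dial* is the coordinate $b$ of its unit. It can be moved freely while the other coordinates of that unit stay at zero.
- A *register* $y$ is the coordinate $\zeta_d$ of its unit. We write $a_y,b_y$ for the first two coordinates of that unit, so that $\dot y=a_y^d\,\dot b_y$.

Every fleet below has registers $z_1,z_2,p$ and dials $q,e,v$. Put $z=(z_1,z_2)$, and let $w$ collect all other coordinates of all units. Define

$$\nu(q)=(q,\,1-2q^2),\qquad c=\langle\nu(q),z\rangle,\qquad \hat c=2qz_2-z_1 .$$

Let $g(w)$ be a vector of polynomials with rational coefficients, called *rules*, which do not involve the unit of $v$. For positive integers $R,\kappa$ and a rational $\theta\in(0,d]$, put

$$G=\|w\|^2+1-R^2,\qquad \varphi=\tfrac12\big(\kappa\|(1-q)g\|^\theta-G\big),$$

$$\Psi(z,w)=\frac1R\Big(w,\ \hat c,\ 1+\varphi-\frac c2\Big).\tag{4}$$

For each $q$, the linear map $z\mapsto(c,\hat c)$ has determinant one. Since $\varphi$ depends on $w$ only, $\Psi$ is a semialgebraic homeomorphism of $\mathbb R^n$. If $\theta=2$, then $\Psi$ and $\Psi^{-1}$ are polynomial maps with rational coefficients. In this case $\Psi$ transforms the fleet in the free space $\{\|\Psi\|\le1\}$ into a system (1) in the unit ball, with the same controls and costs.

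Suitable rules give the following theorem.

**Theorem 1.** *Let $W$ stand for either $V$ or $\overline V$.*

*(a) For every $\Lambda\ge1$, there are a system (1) of degree two in the closed unit ball and a rational target such that $W$ is not $\Lambda$-approximable. The dimensions $n$ and $m$ do not depend on $\Lambda$.*

*(b) For every $d\ge3$, there are a system (1) of degree $d$ in the closed unit ball and a rational target such that $W$ is not $\Lambda$-approximable for any $\Lambda$.*

*(c) There are a fleet of degree one, a semialgebraic free space homeomorphic to a closed ball, and a rational target such that $W$ is not $\Lambda$-approximable for any $\Lambda$.*

*The systems in (a) and (b) are obtained from fleets by polynomial changes of coordinates with polynomial inverses.*

The next theorem shows that the degree in (a) cannot be lowered, that the system in (a) has to depend on $\Lambda$, and that the free space in (c) cannot be smooth.

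**Theorem 2.** *Let $D$ be smooth, and let (1) have degree $d\le2$. Then there is a constant $C_*\ge1$ such that*

$$\overline V\le V\le C_*\overline V\quad\text{on }\operatorname{int}D,$$

*and both functions are $\Lambda$-approximable for every $\Lambda>C_*$. If $d\le1$, one can take $C_*=1$.*

Theorem 1 also restricts control design itself.

**Corollary 1.** *Consider a problem from Theorem 1 for which $V$ is not $\Lambda$-approximable, and let $1\le\Lambda'<\Lambda$.*

*(i) Suppose that a control design, open-loop or feedback, achieves (2) for every rational $x^0\in\operatorname{int}D$. Suppose also that $x(t)$ and $\int_0^t\|u\|$ can be computed to any precision from rational $x^0$ and $t$. Then its cost exceeds $\Lambda'V(x^0)$ for some rational $x^0$.*

*(ii) There is no computable function $\delta$ with positive rational values such that every rational $x^0\in\operatorname{int}D$ admits a solution of (1), (2) that has cost at most $\Lambda'V(x^0)$ and keeps distance at least $\delta(x^0)$ from $\partial D$.*

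**Remark 1.** The systems in Theorem 1(a) satisfy the controllability hypothesis of [6]: one fixed selection of $n$ vector fields and brackets is a basis at every point. Moreover, the cheap trajectories in the proof of (a) and (b) stay outside the ball of radius $0.9$. These statements therefore persist when disjoint spherical obstacles are placed in that smaller ball.

## 3 Example

**Chained systems.** System (3) is polynomially equivalent to the chained form of dimension $d+2$. This is the local normal form of the unicycle for $d=1$ and of the kinematic car for $d=2$ [13]. For a fleet of unicycles in normal form, Theorem 2 computes the optimal cost to any precision in every smooth free space. For a sufficiently large fleet of cars in normal form, Theorem 1(a) gives a polynomial image of a ball in which no algorithm attains even the factor $1000$.

**Rigid body with oscillators.** The first example of [6] is

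$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1^2u_2-x_2^2u_1,\tag{5}$$

in the ball of radius $3.5$ with three spherical obstacles and $x^*=(0,0,3)$. It already shows the geometric effect behind Theorem 1. The height $h=x_3+3.5$ satisfies $x_1^2+x_2^2\le7h$ in the ball, so $|\dot h|\le7h\|u\|$. Hence, for small $\delta>0$,

$$V(0,0,-3.5+\delta)\ \ge\ \tfrac17\ln(6.5/\delta).$$

Doubling the height costs a fixed amount, however small the height is. In degree one, Lemma 3 below shows that the corresponding cost tends to zero.

In the coordinates $a=x_1+x_2$, $b=x_2$, $\zeta=x_3+x_1x_2^2+x_2^3/3$, system (5) reads $\dot\zeta=a^2\dot b$. This is (3) with $d=2$ and with $\zeta_1$ deleted. No rule in our proof involves $\zeta_1$, and the proof is unchanged without it. The linear change of controls alters costs by a factor of at most two. Thus, for a fixed number of copies of (5) and for every $\Lambda$, there are a smooth free space and a target for which $V$ is not $\Lambda$-approximable.

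## 4 Conclusions

For polynomial systems in smooth free spaces, Theorems 1 and 2 determine which constant-factor guarantees are possible in each degree. Every precision is attainable in degree one. In degree two, some factor is attainable for each problem, but no factor serves all problems. From degree three on, there may be no attainable factor. In particular, no computable design for the whole class of systems considered in [6] can be optimal up to a universal constant.

These are worst-case results. Our examples have large dimension and specially chosen coefficients, and their difficult initial states accumulate at the boundary. We make no claim about generic free spaces. The least dimension in which the optimal cost can be uncomputable remains open.

## APPENDIX

The first lemma changes a register without disturbing the rest of its unit.

**Lemma 1.** *There is a closed polygonal path $(a^\circ(t),b^\circ(t))$, starting at the origin and with $0\le a^\circ\le1$, such that the integrals $I_j(t)=\int_0^t(a^\circ)^j\,db^\circ$ have final values $I_0=\dots=I_{d-1}=0$ and $I_d=1$, while $0\le I_d(t)\le1$ for all $t$.*

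*Proof.* With the convention $0^0=1$, solve the Vandermonde system

$$\sum_{i=0}^d\lambda_i(i/d)^j=-1\quad(0\le j<d),\qquad \sum_{i=0}^d\lambda_i(i/d)^d=0,$$

and take an integer $N\ge2\sum|\lambda_i|$. We move one coordinate at a time. First increase $b^\circ$ by $1/2$ at $a^\circ=1$. Next repeat the following cycle $N$ times: for $i=0,\dots,d$, change $b^\circ$ by $\lambda_i/N$ at $a^\circ=i/d$. During these cycles $|I_d-1/2|\le1/2$. Finally increase $b^\circ$ by $1/2$ at $a^\circ=1$, and return $a^\circ$ to zero. ∎

Let $y$ be a register with $a_y=b_y=0$, and let $\alpha>0$. The motion

$$a_y=\alpha a^\circ(t),\qquad b_y=\Delta\alpha^{-d}b^\circ(t)$$

adds $\Delta$ to $y$ and restores the other coordinates of the unit. We call this *writing with amplitude $\alpha$*. Registers written simultaneously stay on the segment joining their old and new values.

### Proof of Theorem 1

We work in the coordinates of the fleet, with $D=\{\|\Psi\|\le1\}$ and $\operatorname{int}D=\{\|\Psi\|<1\}$. Expanding (4) gives

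$$R^2\big(1-\|\Psi\|^2\big)=c-\kappa\|(1-q)g\|^\theta-\hat c^2-(\varphi-c/2)^2.\tag{6}$$

Consequently,

$$\|w\|\le R\ \text{ and }\ \kappa\|(1-q)g\|^\theta\le c\ \text{ on }D,\qquad z\ne0\ \text{ on }\operatorname{int}D.\tag{7}$$

The rules always include

$$a_p,\qquad(1+q)e,\qquad a_{z_1}-ep^M-\rho,\qquad a_{z_2}-ep^M-\rho .\tag{8}$$

Here $M\ge3$ is an integer, and $\rho(w)$ is a polynomial such that, for some $C=C(R)$,

$$|\rho|\le C\big(|p|^M+\|g\|\big)\quad\text{for }\|w\|\le R.\tag{9}$$

Steps 1 and 2 are common to both cost functions. Steps 3 and 4 complete the construction for $V$, and Steps 5 and 6 do so for $\overline V$.

The choices are made in this order: the rules; then $R$ and a cost bound $\ell_0$; then an arbitrary cost bound $\ell$; then $\kappa$. Finally the integer $k$ is taken large. Constants in $O(\cdot)$ may depend on all earlier choices, but not on $k$ or on the trajectory.

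*Step 1. End points and cheap trajectories.* Put $\mu=k^{-Md}$. The initial point $A_k$ has

$$q=-1,\qquad p=1/k,\qquad z=\mu(-2,1).$$

In Step 5 some further coordinates of $A_k$ receive rational values in $[-1,1]$. All remaining coordinates except $v$ are zero. In both constructions $g(A_k)=0$.

The target $B$ has $q=1$, $z=(2,1)/100$, and all other coordinates except $v$ equal to zero. At $A_k$ and at $B$, we let $v$ be a positive rational number with $|G|\le\|z\|$. It is found by search once $R$ is fixed below.

Suppose that a point satisfies

$$(1-q)g=0,\qquad|q|\le1,\qquad|G|\le\|z\|\le\min\{3c,\,1/25\}.\tag{10}$$

Then $\hat c^2\le5\|z\|^2$ and $(\varphi-c/2)^2=(G+c)^2/4\le2\|z\|^2$. So the right-hand side of (6) is at least $\|z\|/3-7\|z\|^2$. The point thus lies in $D$, and in $\operatorname{int}D$ if $z\neq0$. In particular, $B$ is an interior point, and so is $A_k$ for large $k$.

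A *run* is a trajectory of all units except that of $v$, starting as in $A_k$, along which

$$g=0,\qquad |q|\le1,\qquad \|z\|\le\min\{3c,3\mu\}.$$

It must end with $q=1$, with $z$ a nonnegative multiple of $(2,1)$, and with the other coordinates of the units of $z_1,z_2,q$ equal to zero. We shall construct runs for certain $k$, with Euclidean length bounded independently of $k$.

Every such run can be extended to $B$. At $q=1$, condition (10) no longer involves $g$. Write $z$ to $(2,1)/100$ with amplitude one. Then steer each unit other than those of $z_1,z_2,q,v$ to the origin. By (F1), this adds a bounded length.

Let $\tilde w$ denote $w$ without $v$. Choose $R\ge2$ so that $\|\tilde w\|\le R/2$ at all $A_k$ and along all extended runs. Along an extended run put $v=(R^2-1-\|\tilde w\|^2)^{1/2}$. Then $G=0$ and $|\dot v|\le\|\dot{\tilde w}\|$. At the two ends, move $v$ alone between this value and its rational value. Condition (10) holds throughout.

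We obtain an integer $\ell_0$, *independent of $k$ and $\kappa$*, such that for every large $k$ having one of these runs,

$$\overline V(A_k)\le\ell_0,\qquad\text{and }\ V(A_k)\le\ell_0\ \text{ if }z\ne0\text{ along the run}.\tag{11}$$

*Step 2. The twisted passage.* Consider any trajectory in $D$ from $A_k$ to $B$ of cost at most $\ell$. Let $t_1$ be the first time at which $q=3/4$. Let $t_0$ be the last earlier time at which $q=-3/4$. By (7),

$$\|g\|\le4(c/\kappa)^{1/\theta}\quad\text{on }[0,t_1].\tag{12}$$

Since $\theta\le d$ and $D$ is compact, this gives $\|g\|^d=O(\|z\|)$. By (8) and (9),

$$\|\dot z\|+|\dot p|=O\big(\|z\|+|p|^{Md}\big)\|u\|.$$

Thus $E=\|z\|+|p-1/k|$ satisfies $\dot E\le O(E+\mu)\|u\|$ and $E(0)=\sqrt5\,\mu$. Gronwall's inequality yields $E=O(\mu)$. Therefore

$$\|z\|=O(\mu),\qquad \|g\|=O(k^{-M}),\qquad 1/p=k+O(1/k)\qquad\text{on }[0,t_1].\tag{13}$$

For $t\in[t_0,t_1]$, let $\varepsilon(t)$ be the maximum of $\|g\|$ over $[t_0,t]$.

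**Claim.** *If $\theta=d$, take $\kappa$ sufficiently large in terms of $\ell$. If $\theta<d$, take $\kappa=1$. Then, for large $k$, the condition*

$$|\rho(t)|\le R\,\varepsilon(t)\quad\text{for all }t\in[t_0,t_1]\tag{14}$$

*implies $z=0$ and $g=0$ on $[t_0,t_1]$.*

To prove this, note that the vectors $\nu(0)=(0,1)$ and $\nu(\pm3/4)=(\pm3/4,-1/8)$ contain the origin in the interior of their convex hull. Hence there is an absolute constant $\eta>0$ such that every $z\in\mathbb R^2$ satisfies $\langle\nu(q),z\rangle\le-2\eta\|z\|$ for some $q\in\{0,\pm3/4\}$.

Let $Z$ be the maximum of $\|z\|$ on $[t_0,t_1]$. On this interval $|q|\le3/4$, so $\|\nu(q)\|\le1$ and $c\le Z$. Moreover, (8) gives $|e|\le4\varepsilon$. By (8), (12) and (14),

$$|a_{z_i}|\le C_1(Z/\kappa)^{1/\theta},\qquad C_1=4(1+4R^M+R).$$

The curve $z$ therefore has length at most $\ell C_1^d(Z/\kappa)^{d/\theta}$ on $[t_0,t_1]$.

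This length is at most $\eta Z$. For $\theta=d$ it suffices that $\kappa\ge\ell C_1^d/\eta$. For $\theta<d$ it holds for large $k$, since $Z=O(\mu)$.

Now take a value of $z$ of norm $Z$, and a corresponding $q\in\{0,\pm3/4\}$. The trajectory attains this value of $q$ during $[t_0,t_1]$, and at that time $c\le-2\eta Z+\eta Z$. Since $c\ge0$ on $D$, we get $Z=0$. Then $g=0$ by (12), and the Claim is proved.

*Step 3. The rules for $V$, and a run for $k\in\mathcal K$.* Let $N\ge1$ be the degree of $Q$, and put

$$\widehat Q(y_0,\dots,y_J)=y_0^NQ(y_1/y_0,\dots,y_J/y_0),\qquad M=(d+1)(N+3).$$

Let $\omega=\oint a^d\,db$, taken counterclockwise over the circle $(a-1)^2+b^2=1$. Green's formula and Jensen's inequality give $\omega\ge\pi$. Fix an integer $\omega_0$ with $|\omega-\omega_0|\le1$.

Add registers $s,y_0,\dots,y_J$ and dials $\sigma,e',h$ to the fleet. Abbreviate $a_j=a_{y_j}$ and $b_j=b_{y_j}$. The following polynomials are called *tests*:

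$$a_j,\quad b_j\quad(0\le j\le J),\qquad(y_0-\omega_0s^{d+1})^2+(h^2-1)s^{2d+2},\qquad py_1-y_0,\qquad\widehat Q(y).\tag{15}$$

Put $\rho=e's^M$. The rules are (8), the product of $e'$ with each test, and

$$a_s-e,\qquad s-p\sigma,\qquad qa_j,\quad qb_j,\quad qy_j,\qquad a_j^2+b_j^2-2sa_j\quad(0\le j\le J).\tag{16}$$

Condition (9) holds because $|s|\le R|p|+\|g\|$.

Let $k\in\mathcal K$. Choose integers with $n_0=1$, $n_1=k$ and $Q(n_1,\dots,n_J)=0$. Put

$$s_*=\Big(\sum_{j=0}^J|n_j|\Big)^{-1}<\frac1k,\qquad\delta=s_*^{Md}<\mu .$$

The run consists of five moves.

1. At $q=-1$, let $e=a^\circ(t)$. Simultaneously write $s$ to $s_*$ with amplitude one, and $z$ to $\delta(-2,1)$ with amplitude $p^M$. Keep $\sigma=s/p$.
2. Move $q$ to $0$. Here $c=\delta(1-2q-2q^2)\ge\delta$.
3. For each $j$, let $(a_j,b_j)$ make $n_j$ signed turns around the circle $a_j^2+b_j^2=2s_*a_j$. This gives $y_j=\omega n_js_*^{d+1}$. Move $h$ to $(1-(\omega-\omega_0)^2)^{1/2}$. All tests now vanish.
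4. Let $e'=a^\circ(t)$, and write $z$ to $\delta(2,1)$ with amplitude $s_*^M$. Here $c=z_2=\delta$.
5. Undo the third move, and then move $q$ to $1$. Here $c=\delta(1+2q-2q^2)\ge\delta$.

All rules vanish during these moves, and $0<\|z\|\le\min\{3c,3\mu\}$. The circles have total length $2\pi$, and $|\Delta|\alpha^{-d}\le4$ in every writing. So the length is bounded independently of $k$ and of the chosen solution. By (11), $V(A_k)\le\ell_0$ for all large $k\in\mathcal K$.

*Step 4. The lower bound for $V$ when $k\notin\mathcal K$.* Take a trajectory as in Step 2. We show that (14) holds if $k$ is large.

Fix $t\in[t_0,t_1]$, and put $\bar s=s(t)$, $\lambda=|\bar s|$ and $\varepsilon=\varepsilon(t)$. If $\lambda^M\le\varepsilon$, then $|\rho(t)|\le R\varepsilon$. If some test has modulus at least $\lambda^M$ at time $t$, then $|\rho(t)|\le\varepsilon$, because the product of that test with $e'$ is a rule. It remains to exclude the case

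$$\varepsilon<\lambda^M,\qquad\text{and every test has modulus less than }\lambda^M\text{ at time }t.\tag{17}$$

Assume (17). Then $\lambda>0$, and $\lambda=O(1/k)$ by (13) and (16). On $[t_0,t]$ we have $|a_s|\le5\varepsilon$, hence $s=\bar s+O(\lambda^M)$. Fix $j$ and rescale:

$$\mathsf a=a_j/\bar s,\qquad \mathsf b=b_j/\bar s,\qquad Y_j=y_j/\bar s^{\,d+1}.$$

Then $dY_j=\mathsf a^d\,d\mathsf b$. The curve $(\mathsf a,\mathsf b)$ has length at most $\ell/\lambda$ on $[t_0,t]$. By the last rule in (16), it stays within $O(\lambda^{M-2})$ of the unit circle centered at $(1,0)$.

Let $(\mathsf a_*,\mathsf b_*)$ be its radial projection onto this circle. The projection has length $O(1/\lambda)$. Integration by parts gives

$$\int\mathsf a^dd\mathsf b-\int\mathsf a_*^dd\mathsf b_*=\int(\mathsf a^d-\mathsf a_*^d)\,d\mathsf b+\Big[\mathsf a_*^d(\mathsf b-\mathsf b_*)\Big]_{t_0}^t-\int(\mathsf b-\mathsf b_*)\,d(\mathsf a_*^d)=O(\lambda^{M-3}).$$

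At time $t_0$, the rules (16) give $a_j,b_j,y_j=O(\lambda^M)$. At time $t$, assumption (17) gives $a_j,b_j=O(\lambda^M)$. The projected curve thus begins and ends within $O(\lambda^{M-2})$ of the origin. Closing it by a short arc produces an integer winding number $n_j=O(1/\lambda)$, and

$$Y_j(t)=\omega n_j+O(\lambda^{M-d-3}).\tag{18}$$

We now use the last three tests in (15), in order. Error terms $o(1)$ refer to $k\to\infty$.

The first gives $(Y_0-\omega_0)^2\le1+O(\lambda^{M-2d-2})$. Hence $\omega|n_0-1|\le2+o(1)$. As $\omega\ge\pi$, we get $n_0=1$.

The second gives $pn_1-1=O(\lambda^{M-d-3})=O(k^{-4})$. By (13), $n_1=k+o(1)$, so $n_1=k$.

The third gives $\widehat Q(Y)=O(\lambda^{M-(d+1)N})$. By (18) and the bound $n_j=O(1/\lambda)$,

$$\widehat Q(Y)-\omega^NQ(k,n_2,\dots,n_J)=O\big(\lambda^{M-d-3-(N-1)}\big).$$

Both exponents are positive. The integer $Q(k,n_2,\dots,n_J)$ is therefore $o(1)$, so it vanishes. This contradicts $k\notin\mathcal K$.

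Thus (14) holds, and the Claim gives $z=0$ on $[t_0,t_1]$. By (7), the trajectory touches $\partial D$. We have proved that, for all large $k$,

$$V(A_k)\le\ell_0\ \text{ if }k\in\mathcal K,\qquad V(A_k)\ge\ell\ \text{ if }k\notin\mathcal K.\tag{19}$$

*Step 5. The rules for $\overline V$, and a run for $k\notin\mathcal K$.* We start again from (8), now with $M=3$ and $\rho=0$. Conditions (9) and (14) hold trivially. We use two known devices from analog computation: alternate updating of two copies of a configuration [4], and infinitely many steps at geometrically decreasing scales [1].

A configuration of the counter machine is a vector $\xi=(\xi_0,\xi_1,\dots,\xi_r)$. Here $\xi_0$ is the instruction number, initially $1$, and the other entries are the counters. A non-halting instruction $i$ translates $\xi$ by an integer vector, which depends only on whether a certain counter $\xi_{j(i)}$ is zero. Extend these two translations to the polyhedra

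$$\{|\xi_0-i|\le\tfrac13,\ \xi_{j(i)}\le\tfrac13\},\qquad\{|\xi_0-i|\le\tfrac13,\ \xi_{j(i)}\ge\tfrac23\}.$$

All these polyhedra are disjoint. Index them by $\iota$, with translation vectors $\tau_\iota$.

For $X=s(1,\xi)$ with $s>0$ and $\xi$ in polyhedron $\iota$, put $F(X)=\frac s2(1,\xi+\tau_\iota)$. Elsewhere $F$ is undefined. Thus $F(X)=L_\iota X$ on $\{s>0,\ P_\iota X\ge0\}$, where $L_\iota$ is an invertible rational matrix and $P_\iota$ is a rational matrix with three rows.

Let $X^0(p)=(p,p,1,0,\dots,0)$, which corresponds to $\xi=(1,1/p,0,\dots,0)$. If $|1/p-k|\le1/3$, the offset $1/p-k$ in the first counter is preserved and affects no branching. So the $F$-orbit of $X^0(p)$ is finite exactly when $k\in\mathcal K$.

Add two vectors of registers $X,X'\in\mathbb R^{r+2}$, with first components $s,s'$. Write $a_X,a_{X'}$ for the corresponding vectors of $a$-coordinates. Add dials $\sigma,\chi,h_0$ and $h=(h_1,h_2,h_3)$, and put

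$$H(X,X',h)=\prod_\iota\Big(\|X'-L_\iota X\|^2+\|P_\iota X-(h_1^2,h_2^2,h_3^2)\|^2\Big).$$

If $s>0$ or $s'>0$, then $H(X,X',h)=0$ for some $h$ exactly when $X'=F(X)$. The rules are (8) and the components of

$$q\big(X-X^0(p)\big),\qquad q(\sigma+s^2),\tag{20}$$

$$(\sigma-s'^2)a_X,\qquad(\sigma+s^2)a_{X'},\qquad(\sigma-s'^2)(\sigma+s^2)H(X,X',h)H(X',X,h),\tag{21}$$

$$\chi^2-s^2-s'^2,\qquad q\chi p-h_0^2.\tag{22}$$

At $A_k$ we set $X=X^0(p)$, $\sigma=-p^2$, $\chi=-p$ and $h_0=p$. Then $g(A_k)=0$.

Let $k\notin\mathcal K$. The orbit $X^j=F^j(X^0(1/k))$ is infinite. Its scale is $2^{-j}/k$ and its counters are at most $k+j$. Hence $\|X^j\|\le C(1+j)2^{-j}$, with $C$ depending only on the machine.

Begin the run at $q=-1$ by writing $z$ to zero, with $e=a^\circ(t)$ and amplitude $p^M$. Move $q$ to $0$, keeping $h_0=p\sqrt{|q|}$. Then perform stages $j=0,1,2,\dots$, keeping $\chi=-(s^2+s'^2)^{1/2}$.

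An even stage starts with $X=X^j$, $\sigma=-s^2$ and $h=0$. Write $X^{j+1}$ into $X'$, using amplitude $|\Delta|^{1/(d+1)}$ for each nonzero increment $\Delta$. Move $h$ to a zero of $H(X,X',\cdot)$, move $\sigma$ to $s'^2$, and return $h$ to zero. An odd stage exchanges the roles of $X$ and $X'$, and moves $\sigma$ back to $-s^2$. All rules vanish throughout.

Stage $j$ has length at most $C'\big((1+j)2^{-j}\big)^{1/(d+1)}$, with $C'$ depending only on the machine and on $d$. So the stages together form a trajectory of bounded length, which ends with $X=X'=0$ and $\chi=0$. Traverse this trajectory backwards with the sign of $\chi$ reversed. Finally move $q$ to $1$, keeping $h_0=p\sqrt q$.

This is a run. By (11), $\overline V(A_k)\le\ell_0$ for all large $k\notin\mathcal K$.

*Step 6. The lower bound for $\overline V$ when $k\in\mathcal K$.* Let $k$ be large, and suppose that a trajectory as in Step 2 exists. By the Claim, all rules vanish on $[t_0,t_1]$. In particular $p$ is constant there, and $|1/p-k|\le1/3$ by (13). The orbit of $X^0(p)$ is therefore finite.

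Let $\mathcal C$ be the set of all points whose $F$-orbit ends at the same point as this orbit. Its elements have positive first component. If $X'=F(X)$ and one of $X,X'$ is in $\mathcal C$, then so is the other. Each point has finitely many preimages under $F$, and passing to a preimage doubles the first component. Hence bounded subsets of $\mathcal C$ are finite, and $\mathcal C$ is closed.

Let $\mathcal T$ be the set of times in $[t_0,t_1]$ at which at least one of the following holds:

- (I) $X\in\mathcal C$ and $\sigma=-s^2$;
- (II) $X'\in\mathcal C$ and $\sigma=s'^2$;
- (III) $X\in\mathcal C$ and $X'\in\mathcal C$.

This set is closed, and it contains $t_0$ by (20). We check that it is open in $[t_0,t_1]$.

Near a time of type (I) we have $\sigma<0$. So $a_X=0$ by (21), and $X$ is constant. At each nearby time, either $\sigma=-s^2$, or the last rule in (21) makes one of $X,X'$ the image of the other under $F$. Thus (I) or (III) holds. Type (II) is symmetric. At a time of type (III) only, both $\sigma+s^2$ and $\sigma-s'^2$ are nonzero. Then $X$ and $X'$ are locally constant by (21).

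Hence $\mathcal T=[t_0,t_1]$, and $\chi^2=s^2+s'^2>0$ on the whole interval. But $q\chi\ge0$ by (22), so $\chi(t_0)<0<\chi(t_1)$. This contradicts continuity. We have proved that, for all large $k$,

$$\overline V(A_k)\le\ell_0\ \text{ if }k\notin\mathcal K,\qquad\overline V(A_k)\ge\ell\ \text{ if }k\in\mathcal K.\tag{23}$$

*Step 7. Conclusion.* We may assume that $\Lambda$ is an integer. Take $\ell=\Lambda\ell_0+1$. The rational point $A_k$ is computable from $k$. By (19) or (23), comparing a $\Lambda$-approximation of $W(A_k)$ with $\Lambda\ell_0$ would decide membership in $\mathcal K$ for all but finitely many $k$. This is impossible.

For (a), take $d=\theta=2$. Only $\kappa$ depends on $\Lambda$. For (b), take $\theta=2<d$ and $\kappa=1$, so that neither the system nor the target depends on $\Lambda$. In both cases $\Psi$ transfers the problem to the unit ball and maps rational points to rational points. For (c), take $d=1$, $\theta=1/2$ and $\kappa=1$, and keep the coordinates of the fleet. ∎

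### Proofs of Theorem 2 and Corollary 1

Take $c_0,r_0$ in (F1) rational, with $r_0$ so small that trajectories of cost at most $r_0$ from $x^*$ stay in $\operatorname{int}D$. These constants are built into the algorithms below.

**Lemma 2.** *From a rational $x^0\in\operatorname{int}D$ one can compute a nonincreasing rational sequence converging to $V(x^0)$. Given also a compact semialgebraic set $E\subset D$ defined over $\mathbb Q$, one can compute a nondecreasing rational sequence converging to the infimum $V_E(x^0)$ of the cost of joining $x^0$ to $x^*$ in $E$.*

*Proof.* Compose the $f_i$ with the nearest-point projection onto a rational cube containing a neighborhood of $D$. This makes them bounded and Lipschitz, and does not change them near $D$. Parametrize trajectories of cost at most $\ell\in\mathbb Q$ on $[0,1]$, with $\|u\|\le\ell$.

Consider the finitely many Euler polygons from $x^0$ with step $1/N$ and with control values in $N^{-1}\mathbb Z^m$ of norm at most $\ell$. Since (1) is linear in $u$, the increment of a trajectory over one step is $N^{-1}\sum\bar u_if_i(x)+O(N^{-2})$. Here $\bar u$ is the mean control, rounded towards zero to the grid. Gronwall's inequality gives computable rationals $\epsilon=\epsilon(\ell,N)$, tending to zero as $N\to\infty$, such that every trajectory of cost at most $\ell$ is uniformly within $\epsilon$ of a polygon, and conversely.

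By (F2), the following two conditions are decidable.

(A) No polygon stays within $\epsilon$ of $E$ and ends within $\epsilon$ of $x^*$.

(B) For a given rational $r\in(0,r_0]$, some polygon keeps distance greater than $\epsilon$ from the complement of $\operatorname{int}D$ and ends within $c_0r^{d+1}-\epsilon$ of $x^*$.

Condition (A) implies $V_E(x^0)\ge\ell$. If $V_E(x^0)>\ell$, it holds for some $N$, because the trajectories with $\|u\|\le\ell$ form a compact set in the uniform norm.

Condition (B) implies $V(x^0)\le\ell+r$, by (F1) and time reversal. If $V(x^0)<\ell$, it holds for every $r$ and all large $N$.

Enumerate all $(\ell,r,N)$ and record the best certified bounds, starting from the lower bound zero. ∎

**Lemma 3.** *Let $D$ be smooth, let the degree be at most $d$ with $d\ge1$, and let $K>0$. There is $C>0$ such that, for all small $\delta>0$, any points $x,y$ with $\beta(x),\beta(y)\ge2\delta$ and $\|x-y\|\le K\delta$ are joined in $\operatorname{int}D$ at cost at most $C\delta^{1-d/2}$.*

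*Proof.* Let $\Gamma=(L_{f_1}\beta,\dots,L_{f_m}\beta)$ and $\gamma=\|\Gamma(x)\|$. Choose a unit vector $\bar u$ with $\langle\Gamma(x),\bar u\rangle=\gamma$.

For small $r\ge K\delta$, all curves below stay within $O(r)$ of $x$. On them $\|\Gamma-\Gamma(x)\|\le C_2r$, with $C_2$ depending only on the system and on $\beta$. Take $r=(\delta/(4C_2))^{1/2}$.

Apply the constant control $\bar u$ for time $r$, both from $x$ and from $y$. Along these two arcs $\beta\ge2\delta-C_2r^2>0$. Their end points $x',y'$ satisfy $\|x'-y'\|\le2K\delta$, and on the segment $[x',y']$ we have

$$\beta\ge2\delta+\gamma r-C_2r^2-O(\delta^2).$$

Divide this segment into at most $1+2K\delta/(c_0r^{d+1})$ pieces of length at most $c_0r^{d+1}$. By (F1), join consecutive division points at cost at most $r$ each. Along each connection $\beta$ decreases by at most $(\gamma+C_2r)r$. Therefore

$$\beta\ge2\delta-2C_2r^2-O(\delta^2)>0.$$

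Finally traverse the arc from $y$ backwards. The total cost is at most $3r+2K\delta/(c_0r^d)=O(\delta^{1-d/2})$. ∎

*Proof of Theorem 2.* We may take $d\in\{1,2\}$. After multiplying $\beta$ by a constant, we have $\|\nabla\beta\|\ge2$ near $\partial D$.

Let $x(t)$, $0\le t\le\ell$, be a trajectory in $D$ from $x^0$ to $x^*$ with $\|u\|\le1$. Cut its time interval at the multiples of a small number $\tau$. On the piece beginning at $j\tau$, let $y_j(t)$ be the solution with the same control and with

$$y_j(j\tau)=x(j\tau)+\delta\nabla\beta(x(j\tau)).$$

Gronwall's inequality gives $\|y_j(t)-x(t)-\delta\nabla\beta(x(t))\|=O(\tau\delta)$. Hence

$$\beta(y_j(t))\ge\beta(x(t))+\delta\|\nabla\beta(x(t))\|^2-O(\tau\delta+\delta^2).$$

Fix $\tau$, independently of the trajectory, so that the right-hand side is at least $2\delta$ for all small $\delta$.

There are at most $\ell/\tau$ jumps between consecutive pieces, each of size $O(\delta)$. Close them by Lemma 3. Since $x^0$ and $x^*$ are interior points, (F1) closes the two end gaps inside $\operatorname{int}D$ at cost $o(1)$ as $\delta\to0$. Thus

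$$V(x^0)\le\ell\big(1+C\tau^{-1}\delta^{1-d/2}\big)+o(1).$$

Letting $\delta\to0$ proves $V\le C_*\overline V$, with $C_*=1$ for $d=1$ and $C_*=1+C/\tau$ for $d=2$.

It suffices to prove approximability for rational $\Lambda>C_*$ and for $x^0\ne x^*$. Then $\overline V(x^0)>0$. By Lemma 2 with $E=D$, compute sequences $\ell_j^+\downarrow V(x^0)$ and $\ell_j^-\uparrow\overline V(x^0)$. Eventually $\ell_j^+\le\Lambda\ell_j^-$. At that point

$$\overline V(x^0)\le V(x^0)\le\ell_j^+\le\Lambda\overline V(x^0)\le\Lambda V(x^0),$$

so $\ell_j^+$ approximates both functions. ∎

*Proof of Corollary 1.* By increasing $\Lambda'$ and decreasing $\Lambda$ slightly, we may assume both rational. In each part we show that the contrary assumption makes $V$ $\Lambda$-approximable. Let $x^0\ne x^*$.

(i) Suppose that the cost is always at most $\Lambda'V$. Fix a rational $L$ with $\|\dot x\|\le L\|u\|$ on $D$, so that $V(x^0)\ge\|x^0-x^*\|/L$. Choose a rational $r\in(0,r_0]$ with $2r\le(\Lambda-\Lambda')\|x^0-x^*\|/L$.

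Search for an integer $t$ with $\|x(t)-x^*\|<c_0r^{d+1}$. Compute an upper bound for $\int_0^t\|u\|$ with error at most $r$, and add $r$. By (F1), the result lies between $V(x^0)$ and $\Lambda V(x^0)$.

(ii) Suppose that $\delta$ exists, and put $E=\{x\in D:\operatorname{dist}(x,\partial D)\ge\delta(x^0)\}$. Then $V(x^0)\le V_E(x^0)\le\Lambda'V(x^0)$. Run the two sequences of Lemma 2 until $\ell_j^+\le(\Lambda/\Lambda')\ell_j^-$. This eventually happens, and then $V(x^0)\le\ell_j^+\le\Lambda V(x^0)$. ∎
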